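\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\calX}{{\cal X}}
\newcommand{\calY}{{\cal Y}}
\newcommand{\calZ}{{\cal Z}}
\newcommand{\calT}{{\cal T}}
\newcommand{\calF}{{\cal F}}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}
\title{Lempel-Ziv Complexity, Block Lengths, and Order-Optimal Chain Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $J_k$ be the joint Lempel-Ziv (LZ78) complexity of two finite individual sequences, averaged over $k$-blocks. Let $D_k$ be the corresponding average of the complexity of the first sequence plus the conditional complexity of the second given the first. Merhav's chain rule compares these quantities at different block lengths. For fixed finite alphabets of at least two letters, and all block lengths $k$ and $q$ above a constant, we determine the best possible redundancy of this comparison up to constant factors. With $\theta=\min\{1,q/(\log q\log k)\}$, the supremum of $J_k-D_q$ is of order $\theta+\log\log q/\log q$, and that of $D_k-J_q$ is of order $\theta+1/\log q$. Hence, as $q$ grows, the redundancy vanishes if and only if $\log k$ grows faster than $q/\log q$. We also prove a chain rule with a single block length, chosen according to the data from the range between $q$ and the result of exponentiating $q$ a fixed number $T$ of times. As $q\to\infty$, its optimal worst-case redundancy tends to exactly $(\log\alpha)/(T+1)$, where $\alpha$ is the alphabet size of the first sequence.
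\end{abstract}

\section{Introduction}

Ziv and Lempel \cite{ZL78} showed that the number of phrases in the incremental parsing of a sequence can take the place of entropy when no probabilistic model is available. Ziv \cite{Ziv85} later defined a conditional version of this complexity, whose role in coding with side information was developed in \cite{Mer00}, \cite{UK03}. To manipulate these measures like entropies, one needs a chain rule: the joint complexity of $(x,y)$ should be close to the complexity of $x$ plus the conditional complexity of $y$ given $x$. The need arises in Slepian-Wolf coding \cite{MerSW} and in successive refinement \cite{MerSR} of individual sequences.

Two chain rules are known, both due to Merhav. They concern the averages $J_k$ and $D_k$ of the joint complexity and of its decomposition over blocks of length $k$. The first \cite{MerSW} is a limit statement about infinite sequences. The second \cite[Theorem 3]{Mer25} holds for finite sequences and has the form
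\begin{equation}\label{form}
D_r-\mbox{(redundancy)}\le J_k\le D_q+\mbox{(redundancy)},
\end{equation}
with small redundancies when $r\gg k\gg q\gg1$. The separation is large: the upper bound contains a term of order $\sqrt{q/\log k}$, and the lower bound one of order $\sqrt{k/\log r}$. No converse is given there, which leaves open whether the block length has to be changed, and by how much.

This paper answers both questions, for fixed finite alphabets of sizes $\alpha,\beta\ge2$ and block lengths above a constant. Theorem \ref{order} gives the exact order of both redundancies in (\ref{form}). The term $\sqrt{q/\log k}$ is replaced by $q/(\log q\log k)$, and for each choice of block lengths we construct sequences that match the new bounds up to constant factors. In particular, $\log k\gg q/\log q\gg 1$ is necessary and sufficient for a vanishing redundancy. Theorem \ref{constants} gives the exact constants in three regimes. One of them is $k=q$, where the worst-case value of $J_q-D_q$ tends to $\log\alpha$, so the chain rule fails at any large common block length that is fixed in advance.

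A common block length does work if it may depend on the sequences. Theorem \ref{single} shows that among $q,2^q,2^{2^q},\ldots$, with $T$ exponentiations in the last term, there is always a $k$ for which $|J_k-D_k|\le(\log\alpha+o(1))/(T+1)$. For fixed $T$ and $q\to\infty$, the constant cannot be improved, even if every intermediate block length is allowed.

The direct parts compare LZ complexities with likelihoods under hidden-state sources, where \cite{Mer25} uses empirical entropies. The tools for this are classical. Fixing the states at phrase boundaries is the method of \cite{Ziv85}, \cite{PWZ92}, \cite{ZM92}; see \cite{LF12} for a conditional finite-state version. The probability model behind LZ78 goes back to Langdon \cite{Lan83}, and the description of a tree with a constant number of bits per node is standard \cite{Jac89}. The closest earlier work on the converse side is the ``one-bit catastrophe'' of Lagarde and Perifel \cite{LP18}, which shows that prepending one letter can change the LZ78 compression ratio by a constant. As they do, we control a parsing by listing prefixes of chosen words, and we bound phrase counts by counting distinct substrings. Theorem \ref{single} is modeled on the entropy-increment proof of the regularity lemma \cite{Tao06} and on the tower-type lower bound for that lemma \cite{Gow97}.

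Section \ref{bg} contains notation and background. Section \ref{bounds} gives bounds on average LZ complexities. Section \ref{rules} states the chain rules and proves their direct parts, and Section \ref{converse} proves the converse parts. Section \ref{compare} compares the results with the earlier chain rules.

\section{Notation Conventions and Background}\label{bg}

\subsection{Notation Conventions}

The alphabets $\calX$ and $\calY$ have sizes $\alpha,\beta\ge2$, and each contains letters called $0$ and $1$. We put $\calZ=\calX\times\calY$ and $\gamma=\alpha\beta$, and identify a pair $(x^n,y^n)$ with $z^n\in\calZ^n$. The size of a generic alphabet, $\calX$ or $\calZ$, is denoted by $\sigma$. Logarithms are to base 2, and
\[
\eta_k=\frac{\log\log k}{\log k},\qquad
\theta=\theta(k,q)=\min\Big\{1,\frac{q}{\log q\,\log k}\Big\},\qquad
\kappa=\log\gamma\cdot\log\frac{\gamma-1}{e}.
\]
Since $\gamma\ge4$, we have $\kappa>0$.

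All block lengths divide $n$ and are at least a sufficiently large constant $k_0=k_0(\alpha,\beta)$. The constants in $O$, $\Omega$ and $\Theta$ depend only on $\alpha$ and $\beta$. A term $o(1)$ tends to zero with the growth of the smallest block length involved, uniformly in $n$ and in the sequences. A \emph{window} is an interval of consecutive positions.

\subsection{Background}

\subsubsection{Incremental Parsing}

The incremental parsing cuts a string $w^k$, from left to right, into \emph{phrases}, each being the shortest nonempty string that is not yet a phrase. What is left at the end is the \emph{remainder}, which is empty or equal to a phrase. The phrases and the empty string form the \emph{dictionary}. If there are $c$ phrases, the LZ complexity is $\rho(w^k)=(c\log c)/k$. Counting the remainder as a phrase, as in \cite{Mer25}, changes all the complexities below by $O((\log k)/k)$ and affects none of our theorems. We use four elementary facts.

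\medskip\noindent
(F1) If $c$ distinct nonempty strings have total length at most $k$, then
\[
c\log c\le k\log\sigma+3c,\qquad c\le(1+O(\eta_k))\frac{k\log\sigma}{\log k}.
\]
Indeed, the length $\ell_i$ of the $i$-th shortest string satisfies $i<2\sigma^{\ell_i}$. Summing logarithms and using $c!\ge(c/e)^c$ gives the first bound. The second is trivial for $c\le k/\log k$, and otherwise follows from the first.

\medskip\noindent
(F2) The nonempty proper prefixes of a phrase are earlier phrases, so no phrase is longer than $\sqrt{2k}$. Conversely, call a list of distinct nonempty strings \emph{admissible} if each string comes after all its nonempty proper prefixes. Such a list is the parsing of its concatenation. Appending at most $k$ copies of one letter to a string adds at most $1+\sqrt{2k}$ phrases.

\medskip\noindent
(F3) A dictionary is a tree, and can be described by $\sigma$ bits per node that mark the children present. By (F1), the family $\calF_k$ of dictionaries of strings of length at most $k$ satisfies $\log|\calF_k|=O(k/\log k)$.

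\medskip\noindent
(F4) Let $\mu_k(\ell)=p(1-p)^{\ell-1}$ for $\ell\ge1$, with $p=1/\log k$. By (F1), the lengths $\ell_i$ of the phrases and of the remainder (if nonempty) of $w^k$ satisfy
\[
-\sum_i\log\mu_k(\ell_i)\le k\eta_k\log\sigma+O(k/\log k).
\]
Let $u_1,\ldots,u_c$ be strings with the same lengths as the phrases, among which $u$ appears $c_u$ times. Let $V\ge0$ have sum at most one over the strings of each length. Gibbs' inequality for the sub-probability $\mu_k(|u|)V(u)$ gives
\begin{equation}\label{gibbs}
\sum_uc_u\log\frac c{c_u}\le-\sum_{i=1}^c\log V(u_i)+O(k\eta_k).
\end{equation}

\medskip
We also use the following bound, which holds because the geometric mean of the $i$ largest factors of $M!$ is at least $(M!)^{1/M}$:
\begin{equation}\label{falling}
M(M-1)\cdots(M-i+1)\ge(M/e)^i,\qquad 1\le i\le M.
\end{equation}

\subsubsection{Conditional Complexity and Block Averages}

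Let $(u_1,v_1),\ldots,(u_c,v_c)$ be the phrases of $z^k=(x^k,y^k)$, and let $c_u$ be the number of indices $i$ with $u_i=u$. The conditional complexity \cite{Ziv85} is
\[
\rho(y^k|x^k)=\frac1k\sum_uc_u\log c_u.
\]
A subscript $k$ on $\rho$ denotes the average over the $n/k$ consecutive $k$-blocks of a sequence. We set
\[
J_k=\rho_k(z^n),\qquad D_k=\rho_k(x^n)+\rho_k(y^n|x^n),\qquad I_k=J_k-\rho_k(y^n|x^n).
\]
Thus $I_k$ is the block average of $\frac1k\sum_uc_u\log(c/c_u)$, and
\begin{equation}\label{identity}
J_k-D_k=I_k-\rho_k(x^n).
\end{equation}
From (F1), from (\ref{gibbs}) with $V(u)=\alpha^{-|u|}$, and from $c_u\le\beta^{|u|}$,
\begin{equation}\label{trivial}
0\le I_k,\rho_k(x^n)\le\log\alpha+O(\eta_k),\qquad
\rho_k(y^n|x^n)\le\log\beta,\qquad J_k,D_k\le\log\gamma+O(\eta_k).
\end{equation}
If the phrases of $z^k$ have distinct $x$-components, for example if $y^k$ is constant, then $\rho(y^k|x^k)=0$.

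\subsubsection{Two Random Procedures}

After $i$ phrases there are $\sigma+i(\sigma-1)$ candidates for the next one. The \emph{LZ generator} chooses among them uniformly and emits the chosen phrase. It can work letter by letter, remembering only the dictionary and its current node. Let $Q(w^k)$ be the probability that its output starts with $w^k$. This probability lies between $\prod_{i\le c}[\sigma+i(\sigma-1)]^{-1}$ and $\prod_{i<c}[\sigma+i(\sigma-1)]^{-1}$, with $i$ starting at $0$. Stirling's formula gives
\begin{equation}\label{Q}
-\log Q(w^k)=c\log c+c\log\frac{\sigma-1}e+O(\log k).
\end{equation}

The \emph{conditional generator} is given $x^k$. It first draws a dictionary $\calT$ over $\calZ$ uniformly from $\calF_k$. It then repeats the following step: draw $\ell$ from $\mu_k$, read the next $\ell$ letters $u$ of $x^k$, and emit a uniformly chosen $v$ with $(u,v)\in\calT$. It aborts if $\ell>\sqrt{2k}$ or if the step is impossible. Consider the run that chooses the dictionary, the phrases and the remainder of $(x^k,y^k)$. It emits $y^k$, and by (F3) and (F4) its probability $\pi$ satisfies
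\begin{equation}\label{cond}
-\log\pi\le k\rho(y^k|x^k)+k\eta_k\log\gamma+O(k/\log k).
\end{equation}

\section{Bounds on Block-Averaged LZ Complexities}\label{bounds}

A \emph{source} with $s$ hidden states is a kernel $P(a,\omega'|\omega)\ge0$ whose sum over letters $a$ and next states $\omega'$ is at most one for each state $\omega$. Define
\[
h_s(w^n)=\inf\Big\{-\frac1n\sum_{t=1}^n\log P(w_t,\omega_t|\omega_{t-1})\Big\},
\]
where the infimum is over all sources with at most $s$ states and all state sequences $\omega_0,\ldots,\omega_n$.

\subsection{Lower Bounds}

\begin{lemma}\label{lower}
For every $q$ there is an $s$ with $\log s=O(q/\log q)$ such that, for all pairs $(x^n,y^n)$,
\begin{align}
h_s(z^n)&\le J_q+\frac{\kappa+O(\eta_q)}{\log q},\label{l1}\\
h_s(z^n)&\le D_q+\eta_q\log\gamma+O(1/\log q),\label{l2}\\
h_s(x^n)&\le\min\{I_q,\rho_q(x^n)\}+O(1/\log q).\label{l3}
\end{align}
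\end{lemma}

The small number of states comes from (F3): a source needs to remember the dictionary, but not the order in which its phrases arrived.

\begin{proof}
Each source below restarts every $q$ letters. Its state consists of the time within the block, at most two dictionaries, a node of one of them, and a buffer of at most $\sqrt{2q}$ letters. Hence $\log s=O(q/\log q)$.

The LZ generator, together with (\ref{Q}) and (F1), gives (\ref{l1}) and the part of (\ref{l3}) that concerns $\rho_q(x^n)$.

For (\ref{l2}), run the conditional generator, and let the LZ generator over $\calX$ supply each string $u$ when it is requested. Store $(u,v)$ in the buffer, emit one letter per time unit, and take the next step when the buffer is empty. The state path that follows the parsing of a block $(x^q,y^q)$ has weight at least $Q(x^q)\pi$. Now apply (\ref{Q}), (F1) and (\ref{cond}).

For $I_q$, draw a dictionary $\calT$ over $\calZ$ uniformly from $\calF_q$. Whenever the buffer is empty, choose a nonempty member of $\calT$ uniformly and store only its $x$-component. If $\calT$ is the dictionary of the block, then $u$ is stored with probability $c_u/c$. The block therefore costs at most $\log|\calF_q|+\sum_uc_u\log(c/c_u)+\log q$ bits, the last term being for the remainder.
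\end{proof}

The next two lemmas are for the converse parts, where the sequences are drawn at random.

\begin{lemma}\label{entropy}
For any random pair $Z^n=(X^n,Y^n)$,
\[
\E\rho_k(X^n)\ge\frac{H(X^n)}n-O(\eta_k),\qquad
\E\rho_k(Y^n|X^n)\ge\frac{H(Y^n|X^n)}n-O(\eta_k),
\]
and both $\E J_k$ and $\E D_k$ are at least $H(Z^n)/n-O(\eta_k)$.
\end{lemma}

\begin{proof}
For $n=k$, apply Gibbs' inequality to the output laws of the two generators, and use (\ref{Q}) and (\ref{cond}). For general $n$, sum over the blocks and use the subadditivity of entropy and of conditional entropy.
\end{proof}

\begin{lemma}\label{repeat}
Let $m,j\ge1$ be integers with $m+j=\Theta(\log k)$. Call a position $t$ of a random sequence $W^n$ \emph{repeated} if the window of length $m$ starting at $t$ lies in one $k$-block, and its content also occurs in that block starting at some $t'\le t-jm$. If the expected fraction of repeated positions is at most $\delta\le1/2$, then
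\[
\E\rho_k(W^n)\ge(1-\delta)\frac{\log k}{m+j}-O(\eta_k).
\]
\end{lemma}

\begin{proof}
Take a phrase or remainder of length $\ell\ge m+j$. Its prefixes of lengths $\ell-j,\ldots,\ell-1$ are earlier phrases, which appear in this order and have length at least $m$. The shortest of them therefore starts at least $jm$ positions earlier. It follows that the first $\ell-j-m+1$ positions are repeated.

So every phrase, and the remainder, has at most $m+j$ positions that are not repeated. The expected number of phrases per block is thus at least $k(1-\delta)/(m+j)-1$. Apply Jensen's inequality to $c\log c$.
\end{proof}

\subsection{Upper Bounds}

\begin{lemma}\label{upper}
For all $k$, $s$ and $(x^n,y^n)$,
\begin{align*}
\max\{J_k,D_k\}&\le h_s(z^n)+O\Big(\frac{\log s}{\log k}+\eta_k\Big),\\
\max\{I_k,\rho_k(x^n)\}&\le h_s(x^n)+O\Big(\frac{\log s}{\log k}+\eta_k\Big).
\end{align*}
\end{lemma}

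\begin{proof}
Fix a source, a state path of positive weight, and a $k$-block entered in state $\omega_0$. For a string $w$, let $P(w,\omega'|\omega)$ be the total weight of the paths from $\omega$ to $\omega'$ that emit $w$, and let $P(w|\omega)$ be its sum over $\omega'$. The given path pays at least $-\log P(w^k|\omega_0)$ for the block $w^k$.

Put $V(w)=s^{-1}\sum_\omega P(w|\omega)$. If $w^k$ is cut into $u_1,\ldots,u_c$ and a remainder, then
\[
P(w^k|\omega_0)\le\prod_{i=1}^c\max_\omega P(u_i|\omega)\le s^c\prod_{i=1}^cV(u_i).
\]
By (\ref{gibbs}), both for the parsing of $w^k$ and for the cutting of $x^k$ induced by the parsing of $z^k$,
\begin{equation}\label{ziv}
\sum_uc_u\log\frac c{c_u}\le-\log P(w^k|\omega_0)+c\log s+O(k\eta_k).
\end{equation}
Since $c=O(k/\log k)$, this proves the bounds on $J_k$, $I_k$ and $\rho_k(x^n)$.

For $D_k$, take a source over $\calZ$. Summing out the $y$-letter gives a source over $\calX$ with the same states, which we also denote by $P$. Let $(u_i,v_i)$ be the phrases of $z^k$ and $(u_*,v_*)$ its remainder. Expand $P(z^k|\omega_0)$ as a sum over the states at the $c$ phrase ends, and let $\omega_1,\ldots,\omega_c$ give the largest term. Then
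\begin{align*}
P(z^k|\omega_0)&\le s^c\,P(u_*,v_*|\omega_c)\prod_iP(u_i,v_i,\omega_i|\omega_{i-1}),\\
P(x^k|\omega_0)&\ge P(u_*|\omega_c)\prod_iP(u_i,\omega_i|\omega_{i-1}).
\end{align*}
Define $V(v|u)=s^{-2}\sum_{\omega,\omega'}P(u,v,\omega'|\omega)/P(u,\omega'|\omega)$, with $0/0=0$. Its sum over $v$ is at most one. The $c_u$ strings $v_i$ paired with a given $u$ are distinct, so the inequality of arithmetic and geometric means gives
\[
\frac{P(z^k|\omega_0)}{P(x^k|\omega_0)}\le s^{3c}\prod_iV(v_i|u_i)\le s^{3c}\prod_uc_u^{-c_u}.
\]
Take logarithms and add (\ref{ziv}) for the parsing of $x^k$. The terms $\log P(x^k|\omega_0)$ cancel, leaving
\[
k\rho(x^k)+k\rho(y^k|x^k)\le-\log P(z^k|\omega_0)+O\Big(\frac{k\log s}{\log k}+k\eta_k\Big).
\]
Summing over the blocks completes the proof.
\end{proof}

\section{Chain Rules}\label{rules}

\subsection{Two Block Lengths}

Define
\[
\Delta^+(k,q)=\sup\,(J_k-D_q),\qquad \Delta^-(k,q)=\sup\,(D_k-J_q),
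\]
with suprema over all common multiples $n$ of $k$ and $q$ and all $(x^n,y^n)$. The best chain rule of the form (\ref{form}), with redundancies that depend only on the block lengths and the alphabets, is then
\[
D_r-\Delta^-(r,k)\le J_k\le D_q+\Delta^+(k,q).
\]

\begin{theorem}\label{order}
For all $k,q\ge k_0$,
\begin{align*}
\Delta^+(k,q)&=\Theta\left(\min\Big\{1,\frac q{\log q\,\log k}\Big\}+\frac{\log\log q}{\log q}\right),\\
\Delta^-(k,q)&=\Theta\left(\min\Big\{1,\frac q{\log q\,\log k}\Big\}+\frac1{\log q}\right).
\end{align*}
\end{theorem}

No relation between $k$ and $q$ is assumed. Either redundancy tends to zero if and only if $q\to\infty$ and $(\log k)(\log q)/q\to\infty$. The threshold has a simple meaning. A phrase in a $k$-block carries about $\log k$ bits, and it can profit from the dictionary of a $q$-block only after paying for it, which may take order $q/\log q$ bits.

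\begin{theorem}\label{constants}
Let $q\to\infty$ and $k=k(q)$.
\begin{enumerate}
\item If $k=q$, then $\Delta^+(k,q)\to\log\alpha$.
\item If $\log k\ge q^{2/3}$ and $\log k=o(q/\log q)$, then $\Delta^+(k,q)$ and $\Delta^-(k,q)$ both tend to $\log\gamma$.
\item If $(\log k)/q\to\infty$, then
\[
\Delta^+(k,q)\sim\log\gamma\cdot\frac{\log\log q}{\log q},\qquad
\Delta^-(k,q)\sim\frac{\log\gamma\cdot\log[(\gamma-1)/e]}{\log q}.
\]
\end{enumerate}
\end{theorem}

By part 2, just below the threshold the worst case is as bad as the trivial bounds (\ref{trivial}) permit. Part 3 gives the redundancy that remains however large $k$ is.

\begin{proof}[Proof of the upper bounds in Theorems \ref{order} and \ref{constants}]
We show that
\begin{equation}\label{direct}
\Delta^+(k,q)\le\eta_q\log\gamma+O\Big(\theta+\frac1{\log q}\Big),\qquad
\Delta^-(k,q)\le\frac{\kappa+O(\eta_q)}{\log q}+O(\theta).
\end{equation}
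If $\theta=1$, this follows from (\ref{trivial}). Otherwise, combine Lemma \ref{upper} with (\ref{l1}) and (\ref{l2}). This gives (\ref{direct}) with an extra term $O(\eta_k)$. If $\log\log k\le q/\log q$, then $\eta_k\le\theta$. If not, then $\eta_k\le(q/\log q)2^{-q/\log q}=O(1/q)$. In both cases the extra term is absorbed.

The bounds (\ref{direct}) cover Theorem \ref{order} and part 3 of Theorem \ref{constants}. The upper bounds in parts 1 and 2 follow from (\ref{identity}) and (\ref{trivial}).
\end{proof}

\subsection{A Single Block Length}

\begin{theorem}\label{single}
Let $q_0=q\ge k_0$ and $q_{i+1}=2^{q_i}$.
\begin{enumerate}
\item Upper bound: for every $T\ge0$, every common multiple $n$ of $q_0,\ldots,q_T$, and every $(x^n,y^n)$,
\[
\sum_{i=0}^T|J_{q_i}-D_{q_i}|\le\log\alpha+O(\eta_q).
\]
\item Lower bound: for fixed $T\ge0$ and $\epsilon>0$, and all sufficiently large $q$, there are a multiple $n$ of $q_T!$ and a pair $(x^n,y^n)$ such that
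\[
J_k-D_k\ge\frac{\log\alpha}{T+1}-\epsilon\qquad\mbox{for every integer }k\in[q,q_T].
\]
\end{enumerate}
Consequently, for fixed $T$, with the supremum over all pairs whose length is a multiple of $q_T!$,
\[
\lim_{q\to\infty}\ \sup_{(x^n,y^n)}\ \min_{q\le k\le q_T}|J_k-D_k|=\frac{\log\alpha}{T+1}.
\]
\end{theorem}

The constant in part 1 does not depend on $T$. So for each pair, the chain rule holds to within $\epsilon$, with no change of block length, at all but $(\log\alpha+O(\eta_q))/\epsilon$ of the scales $q_i$.

\begin{proof}[Proof of part 1]
Let $M_i$ and $m_i$ be the larger and the smaller of $I_{q_i}$ and $\rho_{q_i}(x^n)$. By (\ref{identity}), $|J_{q_i}-D_{q_i}|=M_i-m_i$. Since $\log q_{i+1}=q_i$, Lemma \ref{upper} and (\ref{l3}) give $M_{i+1}\le m_i+O(1/\log q_i)$. Therefore
\[
\sum_{i=0}^T(M_i-m_i)=M_0-m_T+\sum_{i<T}(M_{i+1}-m_i)\le M_0+O(1/\log q).
\]
The claim follows from (\ref{trivial}).
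\end{proof}

\section{Converse Bounds}\label{converse}

Most of the constructions below are random. This suffices, since an expectation is a lower bound on a supremum. When a construction describes a $q$-block, we take $n=kq$ and draw the blocks independently.

\subsection{Repeated Words}

Let $n$ be a multiple of $k$ and of $L^4$. Let $X^n$ consist of \emph{runs} of length $L^4$. Each run is made of $L^3$ copies of a word drawn uniformly from $\calX^L$, independently for different runs. Let $Y^n$ be uniform on $\calY^n$ and independent of $X^n$.

\begin{lemma}\label{runs}
The following hold uniformly as $\min\{k,L\}\to\infty$.
\begin{enumerate}
\item If $k\ge L\log^3L$, then $\rho_k(X^n)=o(1)$, and so $D_k\le\log\beta+o(1)$.
\item If $k\le L\log^4L$, or if $L^{5\log\gamma}\le k\le2^L$, then $\E J_k\ge\log\gamma-o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. A $k$-block meets at most $k/L^4+2$ runs, and a run has at most $L$ distinct substrings of each length. Count separately the phrases of length at most $\ell$ inside a run, those that cross between runs, and those longer than $\ell$. This gives
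\[
c\le(k/L^4+2)(L\ell+1)+k/\ell.
\]
With $\ell=\sqrt{\log L}\,\log k$ we obtain
\[
\rho_k(X^n)=O\Big(\sqrt{\log L}\,\log^2k\,\Big(\frac1{L^3}+\frac Lk\Big)+\frac1{\sqrt{\log L}}\Big),
\]
which is $o(1)$ if $k\ge L\log^3L$ and $\log k\le L^{5/4}$.

For $\log k>L^{5/4}$, consider the source whose state is the current word and the position in the run. It has $s=L^4\alpha^L$ states and shows that $h_s(X^n)\le L^{-3}\log\alpha$. Lemma \ref{upper} gives $\rho_k(X^n)=O(L^{-1/4}+\eta_k)$.

2. Fix $0<\epsilon\le1/2$, and put $m=\lceil(1+\epsilon)\log_\gamma k\rceil$ and $j=1$. Then $m\le L$, so every window of length $m$ is uniform on $\calZ^m$. Regard each letter of each drawn word as a variable. Two disjoint windows with no common variable are independent, and agree with probability $\gamma^{-m}\le k^{-1-\epsilon}$.

Suppose each variable has at most $\nu$ copies in a $k$-block. Then at most $m^2\nu$ windows of the block share a variable with a given one. Each of these that is disjoint from the given window agrees with it with probability at most $\beta^{-m}\le k^{-1/\log\gamma}$, because of the $y$-letters. So a position is repeated with probability at most
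\[
k^{-\epsilon}+m^2\nu k^{-1/\log\gamma}.
\]
In the first range of $k$ we can take $\nu=k/L+1=O(\log^4k)$. In the second we can take $\nu=L^3\le k^{0.6/\log\gamma}$. The probability tends to zero in both cases. Lemma \ref{repeat} gives $\E J_k\ge(\log\gamma)/(1+\epsilon)-o(1)$, and $\epsilon$ is arbitrary.
\end{proof}

We apply the lemma with $n=kqL^4$, using part 1 at block length $q$ and part 2 at block length $k$. Take $L=\lfloor q/\log^3q\rfloor$ if $k\le q$, and $L=\lceil\log k\rceil$ if $k>q$. The result is
\begin{equation}\label{c1}
\Delta^+(k,q)\ge\log\alpha-o(1)\qquad\mbox{for }\log k\le q^{2/3}.
\end{equation}
If $k\le q^{0.9}$, take the first value of $L$ and replace $Y^n$ by zeros. Then $J_q=\rho_q(X^n)=o(1)$, whereas each $k$-block of $X^n$ is uniform. Lemma \ref{entropy}, applied to each block, gives
\begin{equation}\label{c2}
\Delta^-(k,q)\ge\log\alpha-o(1)\qquad\mbox{for }k\le q^{0.9}.
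\end{equation}

\begin{proof}[Proof of part 2 of Theorem \ref{single}]
For the random pair above and every $k$,
\begin{equation}\label{nonneg}
\E(J_k-D_k)\ge-o(1).
\end{equation}
For $k\le L\log^4L$ this follows from part 2 of Lemma \ref{runs} and (\ref{trivial}). For larger $k$ it follows from part 1, since $\E J_k\ge\log\beta-o(1)$ by Lemma \ref{entropy}. If $L^{5\log\gamma}\le k\le2^L$, both parts apply, and
\begin{equation}\label{full}
\E(J_k-D_k)\ge\log\alpha-o(1).
\end{equation}

Let $L_i=\lceil\log q_i\rceil^2$ for $0\le i\le T$, so that $L_{i+1}=q_i^2$. For large $q$,
\[
L_0^{5\log\gamma}\le q,\qquad L_{i+1}^{5\log\gamma}\le2^{L_i},\qquad q_T\le2^{L_T}.
\]
Hence the intervals $[L_i^{5\log\gamma},2^{L_i}]$ cover $[q,q_T]$.

Concatenate $T+1$ random pairs with parameters $L_0,\ldots,L_T$, each of length $q_T!\prod_iL_i^4$. For every $k\in[q,q_T]$, at least one piece satisfies (\ref{full}), and all satisfy (\ref{nonneg}). So the concatenation has $\E(J_k-D_k)\ge(\log\alpha)/(T+1)-o(1)$, uniformly in $k$. Finally, concatenate many independent copies of it. There are finitely many values of $k$, so by the law of large numbers some realization has all the differences $J_k-D_k$ within $\epsilon/2$ of their expectations.
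\end{proof}

\subsection{Labels with Unique Neighbors}

We next prove that
\begin{equation}\label{c3}
\Delta^-(k,q)=\Omega(1)\qquad\mbox{for }q^{0.9}\le k\le2^{q^{2/3}}.
\end{equation}
Here $x^n$ is deterministic. It uses few words, so that the joint parsing is cheap, but no two of them are adjacent twice in a $q$-block, so that the parsing of $x^n$ alone is expensive.

\paragraph{Construction.}
Let $G$ be a prime in $[q^{2/3},2q^{2/3}]$, and let $\nu=\lfloor\log k/(0.9\log q)\rfloor$. Then $1\le\nu=o(G)$ and $k\le q^{1.8\nu}\le G^{3\nu}$. We can therefore assign to each of the $k$ blocks of length $q$ its own triple $(f_1,f_2,f_3)$ of polynomials of degree less than $\nu$ over $\mathbb F_G$.

Fix a block. For $g\in\mathbb F_G$, write $(g,f_1(g),f_2(g),f_3(g))$ as bits $a_1,\ldots,a_d$, where $d=4\lceil\log G\rceil$. The \emph{label} of $g$ is
\[
\lambda_g=11\,0a_1\,0a_2\cdots0a_d\,01,
\]
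of length $b=2d+4$. The \emph{stem} of $g$ has $x$-component $0^b\lambda_g0\lambda_g$. Its $y$-component is the $b$-digit binary expansion of $g$, followed by zeros.

The block starts with a \emph{header}. For $g=1,\ldots,G-1,0$ in turn, it lists the nonempty prefixes of the stem of $g$ that have not been listed yet, shortest first. All prefixes of length at least $b$ are new when their turn comes.

The header is followed by \emph{passes} $p=1,2,\ldots$. Pass $p$ lists the stems of $p,2p,\ldots,Gp=0$, computed modulo $G$. Each stem is followed by a suffix of length $\lfloor\log(p+1)\rfloor$ whose $x$-component is zero. For each $g$ and each $i\ge1$, there are $2^i$ passes with suffix length $i$. In these passes, the $y$-components of the suffixes of $g$ run through $\{0,1\}^i$ in an independent, uniformly random order. The block is cut off after $q$ letters.

The list is admissible. The header has length $O(G\log^2q)$, and the number of complete passes is $N=\Theta(q^{1/3}/\log q)$, so $N+1<G$. Each block has the same number $c=(1+o(1))GN$ of phrases. With $\Lambda=(c\log q)/q=\Theta(1)$, we have $J_q\le\Lambda$.

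\paragraph{The conditional term.}
By (\ref{falling}), the $y$-component of a block has entropy at least
\[
G\sum_{p\le N}\big(\lfloor\log(p+1)\rfloor-2\big)=(1/3-o(1))\,c\log q.
\]
Since $x^n$ is deterministic, Lemma \ref{entropy} gives $\E\rho_k(Y^n|x^n)\ge(1/3-o(1))\Lambda$.

\paragraph{The unconditional term.}
In every complete pass, and for $0\le i<\lfloor(G-1)/\nu\rfloor$, mark the segment of $x^n$ that starts with the second label of phrase $1+i\nu$ and ends with the first label of phrase $1+(i+1)\nu$. The marked segments are disjoint, and there are $(1-o(1))nc/(q\nu)$ of them. We claim that the content of each occurs only once in $x^n$.

The string $11$ occurs only at the start of a complete or truncated copy of a label. A truncated copy is followed by at least $b$ zeros or by the end of $x^n$, whereas a label ends in $1$. So every occurrence of a label is one of the complete copies that we wrote.

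A segment marked in pass $p$ begins with $\lambda_g0\cdots0\lambda_{g+p}$, where $g\ne0$. Consider any occurrence of this string. Its second label cannot be in a header, because there the complete copies of a label are separated from all preceding labels of other elements by the phrase with $x$-component $0^b1$. Nor can it be the first label of a pass, because the header and all passes end with the element $0$. So the two labels belong to consecutive phrases of one pass. The difference $p$ identifies the pass, and $g$ identifies the place in it. Any occurrence of the marked segment is thus at the same offset in some $q$-block. The segment contains the labels of $\nu+1$ distinct elements, and these determine $(f_1,f_2,f_3)$ and hence the block. This proves the claim.

Now parse a $k$-block of $x^n$. A phrase without its last letter has an earlier copy, and so does the remainder. Hence every marked segment inside the $k$-block contains the last letter of a phrase. At most $n/k$ marked segments cross a boundary between $k$-blocks. The average number of phrases per $k$-block is therefore at least $(1-o(1))kc/(q\nu)-1$, which is of order $k/\log k$. By Jensen's inequality,
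\[
\rho_k(x^n)\ge(1-o(1))\frac{c\log k}{q\nu}\ge(0.9-o(1))\Lambda.
\]
Altogether $\E(D_k-J_q)\ge(0.9+1/3-1-o(1))\Lambda$, which proves (\ref{c3}).

\subsection{Growing Tails}

Throughout this subsection, $q^{2/3}\le\log k\le q/2$. We prove that
\begin{equation}\label{c4}
\Delta^\pm(k,q)\ge\Omega(\theta)-O(1/\log q),
\end{equation}
and that
\begin{equation}\label{c5}
\Delta^\pm(k,q)\ge\log\gamma-o(1)\qquad\mbox{if, in addition, }\log k=o(q/\log q).
\end{equation}

\paragraph{Construction.}
Let $m=\lceil(1+C/\log q)\log_\alpha k\rceil$, where the constant $C$ is chosen below. Then $m\le q$. Let $d$ be the least integer with $d\alpha^{d-1}\ge m$, and put $N=\alpha^d$. Then $d=\Theta(\log q)$ and $N=O(\log k/\log q)$.

For every $a\in\calX^d$, draw an independent \emph{tail} $w_a$, an infinite string of independent uniform letters of $\calX$. For $\ell\le d$, \emph{level} $\ell$ is the set $\calX^\ell$. For $\ell>d$, it consists of the $N$ strings formed by a word $a$ and the first $\ell-d$ letters of $w_a$. The first $\min\{\ell,d\}$ letters of a string of level $\ell$ are its \emph{address}.

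List the levels in increasing order. Split each level into $\alpha$ \emph{groups} according to the first letter. List the groups in a fixed order, and the members of each group in an independent, uniformly random order. This admissible list, cut off after $q$ letters, is the $x$-block. For now $y^n$ is zero, so that $J$ and $D$ both equal the complexity of $X^n$ at every block length.

\paragraph{The short blocks.}
The number $c$ of phrases and their lengths $\ell_i$ are deterministic. Put $v=i/N$. If $\ell_i>d$, then $i\le N(2+\ell_i-d)$, and so
\[
\ell_i\log\alpha-\log i=(\ell_i-d)\log\alpha-\log v\ge v-2-\log v\ge v/2-3.
\]
If $\ell_i\le d$, then $i<2\alpha^{\ell_i}$ and $v<2$, so the same final bound holds. Summing over $i$ gives
\begin{equation}\label{gain}
c\log c+\frac{c^2}{4N}\le q\log\alpha+5c.
\end{equation}
Either $\rho_q(X^n)\le\frac12\log\alpha$, or $c\ge q/(2\log q)$. In the latter case $c^2/(4Nq)=\Omega(q/(\log q\log k))$. In both cases,
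\begin{equation}\label{short}
\rho_q(X^n)\le\log\alpha-\Omega(\theta)+O(1/\log q).
\end{equation}

\paragraph{The long blocks.}
Two copies of the same tail variable are separated by a whole group, of length at least $d\alpha^{d-1}\ge m$. Given the orders, the tail positions in a window of length $m$ therefore carry independent uniform letters.

Such a window meets at most two $q$-blocks. By (F2), all but $O(\sqrt q)$ of its positions lie in phrases that it contains entirely. By (F1), there are $O(m/\log q)$ of these phrases. A group of level $\ell$ has $M=\alpha^{\min\{\ell,d\}-1}$ members. By (\ref{falling}), any $i$ given places in the group receive prescribed addresses with probability at most $(e/M)^i$. Thus each phrase loses at most a factor $e\alpha$ relative to the uniform distribution. Since $\sqrt q=O(m/\log q)$, the window takes any given value with probability at most
\[
\alpha^{-m}2^{C_1m/\log q},
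\]
where the constant $C_1$ does not depend on $C$.

Choose $C=C_1+2$, so that this probability is at most $k^{-1-1/\log q}$. Put $j=\lceil q/m\rceil+1=O(q^{1/3})$. Windows whose starting points differ by at least $jm\ge q+m$ meet no common $q$-block, and are independent. A position is therefore repeated with probability at most $k^{-1/\log q}\le1/q$. Lemma \ref{repeat} gives
\begin{equation}\label{long}
\E\rho_k(X^n)\ge\log\alpha-O(1/\log q).
\end{equation}
Together with (\ref{short}), this proves (\ref{c4}).

\paragraph{Below the threshold.}
Suppose that $\log k=o(q/\log q)$. By (\ref{gain}), $c=O(\sqrt{Nq})=o(q/\log q)$. Hence $\rho_q(X^n)=o(1)$, and the addresses occupy a fraction $o(1)$ of the positions.

Give the tails independent uniform $y$-components, keeping $y=0$ at the address positions. The joint parsing of a $q$-block has the same cuts as before, and its phrases have distinct $x$-components. So $J_q=D_q=\rho_q(X^n)=o(1)$.

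Fix a small $\epsilon>0$, and put $m'=\lceil(1+2\epsilon)\log_\gamma k\rceil\le m$ and $j'=\lceil q/m'\rceil+1$. By Markov's inequality, all but a fraction $o(1)$ of the windows of length $m'$ contain at least $(1+\epsilon)\log_\gamma k$ tail positions. Such a window agrees with an independent one with probability at most $k^{-1-\epsilon}$. Apply Lemma \ref{repeat} with $m'$ and $j'$. As $\epsilon$ is arbitrary, $\E J_k\ge\log\gamma-o(1)$. By (\ref{identity}), (\ref{trivial}) and (\ref{long}), also $\E D_k\ge\E J_k-o(1)$. This proves (\ref{c5}).

\subsection{The Terms That Do Not Depend on $k$}

We prove that, for $\log k\ge q^{2/3}$,
\begin{equation}\label{c6}
\Delta^-(k,q)\ge\frac{\kappa-o(1)}{\log q},\qquad
\Delta^+(k,q)\ge(1-o(1))\,\eta_q\log\gamma.
\end{equation}
In this range $\eta_k=O(q^{-1/2})$. By Lemma \ref{entropy}, it suffices to find one random block $Z^q$ for which $H(Z^q)/q-\E J_q$ satisfies the first bound, and another for which $H(Z^q)/q-\E D_q$ satisfies the second.

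\paragraph{The first bound.}
Let $d=\lfloor\log_\gamma(q/\log^3q)\rfloor$. Start with all nonempty strings over $\calZ$ of length at most $d$, shortest first. These are $c_0=\Theta(q/\log^3q)$ phrases, of total length $O(q/\log^2q)$. Continue with the LZ generator, and cut off after $q$ letters. The probability of a block is $Q(z^q)$ divided by the $Q$-probability of the fixed beginning. By (\ref{Q}),
\[
H(Z^q)-q\,\E J_q=\E[c]\cdot\log\frac{\gamma-1}e-O(q/\log^2q).
\]
It remains to show that $\E[c]\ge(1-o(1))q/d$.

Let the generator run without being cut off. Suppose there are $M$ candidates, of mean length $\bar\ell$. One step replaces a uniformly chosen candidate by its $\gamma$ children. The expected total length becomes $(M+\gamma-1)\bar\ell+\gamma$, so the mean grows in expectation by $\gamma/(M+\gamma-1)$. The mean starts at $d+1$. Each phrase with index between $c_0+1$ and $q$ therefore has expected length at most
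\[
d+1+\sum_{i=c_0+1}^q\frac2i=d+O(\log\log q).
\]
All these lengths exceed $d$. Apply Markov's inequality to the total excess over $d$. For fixed $\epsilon>0$, with probability $1-o(1)$, the first $\lfloor(1-\epsilon)q/d\rfloor$ random phrases fit in the block. This proves the first bound.

\paragraph{The second bound.}
We build a dictionary whose phrase lengths are spread over $(\log q)^{1-o(1)}$ values. The conditional complexity does not charge for the lengths, but the entropy does.

Let $G_0=\lfloor\log q/\log\log q\rfloor$ and $g=\alpha G_0$. Choose disjoint sets $B_1,\ldots,B_{G_0}\subset\calY^g$ with $|B_j|=\alpha^{G_0-j}$, which is possible since the sizes sum to less than $\alpha^{G_0}\le2^g$. The \emph{roots of class $j$} are the pairs $(u,v0^j)$ with $u\in\calX^{g+j}$ and $v\in B_j$. Every class has $A=\alpha^{g+G_0}=q^{o(1)}$ roots, and no root is a prefix of another.

For $1\le G\le G_0$, let $\calT(G,d)$ consist of the prefixes of the roots of classes $1,\ldots,G$, together with all extensions of these roots by at most $d$ letters. Let $\Lambda(G,d)$ be the total length of its members. For $d=\Theta(\log q)$ we have $g+G_0=o(d)$. Uniformly in $G$, the number of members is then $(1+o(1))\frac\gamma{\gamma-1}GA\gamma^d$, and their mean length is $(1+o(1))d$.

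Take the least $d$ with $\Lambda(G_0,d)>q$, and then the largest $G$ with $\Lambda(G,d)\le q$. We have $d\sim\log_\gamma q$ and $\Lambda(G_0,d)\le(\gamma+o(1))q$. It follows that $G\ge G_0/(2\gamma)$, and by the maximality of $G$ that $\Lambda=\Lambda(G,d)\sim q$. So $\calT=\calT(G,d)$ has $c\sim q\log\gamma/\log q$ nonempty members.

The random block first lists the nonempty prefixes of the roots, including the roots themselves, in a fixed admissible order. Then, for $i=1,\ldots,d$, it lists the $M_i=GA\gamma^i$ extensions by exactly $i$ letters in an independent, uniformly random order. It is padded with the letter $(0,0)$ to length $q$. By (F2), different orders give different blocks. Since the $M_i$ grow geometrically and sum to $c-q^{o(1)}$,
\begin{equation}\label{H}
H(Z^q)=\sum_{i=1}^d\log M_i!\ge c\log c-O(c).
\end{equation}

Let $n_\ell$ be the number of members of $\calT$ of length $\ell$. Members of equal length from different classes extend their roots by different numbers of letters. Hence
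\[
n_\ell\le\sum_{i\le d}A\gamma^i+q^{o(1)}=O(c/G).
\]
Whether $(u,v)$ belongs to $\calT$ depends only on $v$, so $c_u=n_{|u|}\alpha^{-|u|}$. Before padding, therefore,
\[
\sum_uc_u\log c_u\le c\log(c/G)-\Lambda\log\alpha+O(c).
\]
By (F1), the unnormalized complexity of the $x$-component before padding is at most $\Lambda\log\alpha+O(q/\log q)$. By (F2), padding adds $O(\sqrt q\log q)$ to each of these two quantities. Thus $qD_q\le c\log(c/G)+O(q/\log q)$. Comparing with (\ref{H}) and using $\log G\sim\log\log q$,
\[
H(Z^q)-q\,\E D_q\ge c\log G-O(q/\log q)=(1-o(1))\,q\eta_q\log\gamma.
\]
This proves the second bound in (\ref{c6}).

\subsection{Completion of the Proofs}

\begin{proof}[Proof of the lower bounds in Theorems \ref{order} and \ref{constants}]
If $\log k\le q^{2/3}$, then (\ref{c1}), (\ref{c2}) and (\ref{c3}) bound both redundancies below by a positive constant, as Theorem \ref{order} requires.

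Let $\log k\ge q^{2/3}$. By (\ref{c6}), $\Delta^+=\Omega(\eta_q)$ and $\Delta^-=\Omega(1/\log q)$. It remains to show that $\Delta^\pm=\Omega(\theta)$. If $\log k>q/2$, this holds because $\theta\le2/\log q$. Otherwise (\ref{c4}) gives $\theta=O(\Delta^\pm+1/\log q)=O(\Delta^\pm)$. This completes the proof of Theorem \ref{order}.

The lower bounds in parts 1, 2 and 3 of Theorem \ref{constants} are (\ref{c1}), (\ref{c5}) and (\ref{c6}), respectively.
\end{proof}

\section{Comparison with the Earlier Chain Rules}\label{compare}

The upper bound in \cite[Theorem 3]{Mer25} has a free parameter $m$, the order of an empirical entropy. One of its redundancy terms is at least $2q(\log\alpha)/m$. Another is the slack in the Ziv-Lempel converse for an encoder with exponentially many states in $m$, which is of order $m/\log k$. The best choice of $m$ gives order $\sqrt{q/\log k}$, and the lower bound behaves in the same way with $(r,k)$ in place of $(k,q)$. To make this part of the redundancy at most $\epsilon$, that theorem needs $\log k$ of order $q/\epsilon^2$. By Theorem \ref{order}, the correct order is $q/(\epsilon\log q)$, provided that $\epsilon$ is at most a small constant and at least a large multiple of $\eta_q$.

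There are two reasons for the gain. A source remembers a dictionary and not a whole block, which saves the factor $\log q$. Also, the marginal and conditional terms are compared with the same source, so no intermediate order $m$ is needed, and the square root disappears.

The chain rule of \cite{MerSW} uses one block length, but concerns infinite sequences and gives no rate. Theorem \ref{single} is a counterpart for finite sequences. It also shows that the convergence can be extremely slow: for every fixed $T$ and large $q$, a single pair keeps $J_k-D_k$ close to $(\log\alpha)/(T+1)$ or above it throughout $q\le k\le q_T$.

We have not determined the exact constants in all regimes. In particular, they remain open when $\log k$ is proportional to $q/\log q$. For $\Delta^-(q,q)$, our results show only that it lies between a positive constant and $\log\alpha+o(1)$.

\end{document}
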